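# The consensus value of higher-order Laplacian dynamics on hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian dynamics on a graph converge to a weighted average of the initial states. Their higher-order counterpart $\dot x=-Lx^{k-1}$, $k\ge3$, also reaches consensus in the positive orthant, but does not conserve the mean. On what value do the agents agree? For every weakly irreducible nonnegative adjacency tensor, we determine this value up to a polylogarithmic factor, uniformly on the orthant. The answer is a piecewise monomial, computed by a finite cascade of Perron eigenvalues. We then consider connected undirected hypergraphs whose hyperedges consist of $k$ distinct nodes. There, two percolation processes decide whether a coalition with extreme initial states has linear, fractional-power or bounded influence. A single hyperedge on three nodes is the only such hypergraph with a nonconstant polynomial conserved quantity. On every other one the consensus value is transcendental, for all positive weights if $k\ge5$ and for almost all if $k=3,4$.

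## I. Introduction

A consensus protocol is judged by whether the agents agree and by what they agree on. For $\dot x=-Lx$ on a strongly connected graph, a linear conserved quantity identifies the limit as a weighted average. In particular, any one agent can move the outcome arbitrarily far.

Cui, Zhang, Jiang, Jardón-Kojakhmetov and Cao [1], building on [2], introduced the dynamics $\dot x=-Lx^{k-1}$, where $L$ is the Laplacian tensor of a hypergraph. They proved consensus from positive initial states for irreducible tensors, and bipartite consensus under structural balance. The common value $\alpha$ is left undetermined, and [1, Remark 3] observes that the mean is generally not conserved.

Other higher-order models do not settle the matter. The tensor systems of [3], [4] conserve the total mass by construction. For three-body averaging with a nonlinear scaling function, shifts of the consensus value have been studied by simulation and mean-field approximation [5], [6]. To our knowledge, the dependence of $\alpha$ on the initial state has not been studied for the dynamics of [1].

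The nearest methods come from other fields. Kraut and Bovier [7] follow the orders of magnitude in a Lotka–Volterra system with rare mutations through successive invasions, and Berthier [8] describes successive activations in diagonal linear networks. Our cascade has the same shape as the recursion of [7]. Here it arises from a self-similar rescaling and involves multiplicative couplings, and our estimates are uniform, including at ties.

This paper makes three contributions. First, for weakly irreducible tensors, we compute $\alpha$ up to a polylogarithmic factor (Theorem 1). The other two concern connected undirected hypergraphs with $k$ distinct nodes per hyperedge. Second, we classify the influence of every coalition (Theorem 2). For $k\ge4$ a lone agent has bounded influence, and on good expanders so does every coalition up to a fixed fraction of the agents. Third, we ask when $\alpha$ has a closed formula. The *triangle*, a single hyperedge on three nodes, conserves $x_1x_2+x_2x_3+x_3x_1$. No other such hypergraph conserves a nonconstant polynomial (Theorem 3). On no other is $\alpha$ even algebraic, provided that $k\ge5$ or the weights are generic (Theorem 4).

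*Notation:* $V=\{1,\dots,n\}$, and $\mathbf 1_S$ is the indicator vector of $S\subset V$. The nonnegative and positive orthants are $\mathbb R^n_+$ and $\mathbb R^n_{++}$. For a tuple or set $h$ of nodes, $x^h=\prod_{j\in h}x_j$ and $u(h)=\sum_{j\in h}u_j$, counted with multiplicity. Inequalities, exponentials and logarithms of vectors are componentwise. The letters $c,K$ denote positive constants that depend only on the tensor and may change from line to line.

## II. Preliminaries on tensors and hypergraphs

Let $A$ be a nonnegative tensor of order $k\ge3$ and dimension $n\ge2$. An *arc* is a pair $(i,h)\in V\times V^{k-1}$ with $A_{ih}>0$. Its tail is $i$ and its heads are the entries of $h$. With $d_i=\sum_hA_{ih}$ and the Laplacian of [1, Definition 3], the system $\dot x=-Lx^{k-1}$ reads

$$\dot x_i=f_i(x)=\sum_hA_{ih}x^h-d_ix_i^{k-1}.\tag{1}$$

**Assumption 1.** The tensor $A$ is weakly irreducible [9]: the digraph joining the tail of each arc to each of its heads is strongly connected.

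This assumption holds throughout. We call a hypergraph *simple* if it is undirected and each hyperedge $e$ consists of $k$ distinct nodes and has a weight $w_e>0$. In that case

$$f_i(x)=\sum_{e\ni i}w_e\big(x^{e\setminus i}-x_i^{k-1}\big),$$

and Assumption 1 is connectivity.

System (1) leaves $\mathbb R^n_+$ invariant and is cooperative there. Hence ordered initial states, subsolutions and supersolutions remain ordered [10].

**Lemma 1.** *The solution from $x\in\mathbb R^n_+$ converges to $\alpha(x)\mathbf 1$, where $x_{\min}\le\alpha(x)\le x_{\max}$. The function $\alpha$ is conserved, nondecreasing and homogeneous of degree one.*

*Proof.* Multiples of $\mathbf 1$ are equilibria, so $x_{\min}$ does not decrease and $x_{\max}$ does not increase. Let $m=\lim x_{\max}(t)$, and suppose $m>0$, the other case being trivial. Every $\omega$-limit point $y$ has $y_{\max}=m$. If $y_i=m$, the $i$-th coordinate of the complete orbit through $y$ is maximal at $y$, so $f_i(y)=0$. This forces $y_j=m$ for every head $j$ of an arc with tail $i$. Assumption 1 gives $y=m\mathbf 1$. The remaining claims follow from comparison and scaling. ∎

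Consequently, every continuous conserved quantity on $\mathbb R^n_{++}$ is a function of $\alpha$.

**Definition 1.** A set $C\subset V$ is *closed* if it contains the tail of every arc whose heads all lie in $C$. The smallest closed set containing $S$ is $\langle S\rangle_1$. A vector $u\in\mathbb R^n_+$ is *closed* if $u_i\le u(h)$ for every arc $(i,h)$.

Irreducibility in the sense of [1] means that the only nonempty closed set is $V$. A simple hypergraph never has this property, since its singletons are closed.

For $u\in\mathbb R^n_+$, set $u^{(0)}=u$ and

$$u_i^{(r+1)}=\min\Big\{u_i^{(r)},\ \min_{h:\,A_{ih}>0}u^{(r)}(h)\Big\},\qquad \mathrm{cl}(u)=u^{(n)}.$$

This is the shortest-hyperpath recursion [11]. The number $u_i^{(r)}$ is the least sum of leaf values over trees of depth at most $r$ that are rooted at $i$ and built from arcs. A label repeated along a branch can be cut out without increasing the sum, so the recursion is stationary after $n$ steps. Thus $\mathrm{cl}(u)$ is the largest closed vector below $u$. Its zero set is the closure of the zero set of $u$. Each coordinate of $\mathrm{cl}$ is a minimum of finitely many linear forms, and hence is concave.

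## III. The consensus value on a signless hypergraph

Put $z(s)=e^sx(t)$ with $t=(e^{(k-2)s}-1)/(k-2)$. Then (1) becomes the cooperative system

$$z'=g(z)=z+f(z),\tag{2}$$

along which $\alpha(z(s))=e^s\alpha(z(0))$. By comparison,

$$\alpha(\underline z(\tau))\le e^\tau\alpha(\underline z(0)),\qquad \alpha(\overline z(\tau))\ge e^\tau\alpha(\overline z(0))\tag{3}$$

for every nonnegative subsolution $\underline z$ and supersolution $\overline z$ of (2) on $[0,\tau]$. We first identify equilibria of (2) on the boundary of the orthant, by a monotone argument of the kind used for M-tensor equations [12].

**Lemma 2.** *For each closed set $C\ne\emptyset,V$, there is a unique $z^C\in\mathbb R^n_+$ with support $C$ and $g(z^C)=0$.*

*Proof.* Let $q_i$ be the distance from $i$ to $V\setminus C$ in the digraph of Assumption 1, and put $v_i=1-\eta^{q_i}$ with $\eta>0$ small. Since $C$ is closed, $f_j(v)=0$ for $j\notin C$. Each $i\in C$ is the tail of an arc $(i,h)$ with a head at distance $q_i-1$. Therefore

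$$-f_i(v)\ge A_{ih}\eta^{q_i-1}-(k-1)d_i\eta^{q_i}>0.$$

It follows that $g(rv)\ge0$ for small $r>0$ and $g(Rv)\le0$ for large $R$. The solution of (2) from $rv$ is nondecreasing and stays below $Rv$, so it converges to an equilibrium with support $C$.

Let $z,\tilde z$ be two such equilibria, and let $r=\max_{i\in C}z_i/\tilde z_i$ be attained at $i$. Then $-z_i=f_i(z)\le f_i(r\tilde z)=-r^{k-2}z_i$, so $r\le1$. By symmetry $z=\tilde z$. ∎

For $j,l\notin C$, define

$$W^C_{jl}=\frac{\partial f_j}{\partial x_l}(z^C)\ge0.$$

This matrix collects the arcs with exactly one head outside $C$. We call its strongly connected components *classes*. Let $\rho_j^C$ be the spectral radius of the diagonal block of the class of $j$, and put $\gamma^C_j=1+\rho^C_j$. Both $\rho^C$ and $\gamma^C$ are extended by zero on $C$.

If $u$ is closed and vanishes on $C$, then $W^C_{jl}>0$ implies $u_j\le u_l$. Such a vector is therefore constant on classes.

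**Definition 2 (cascade).** The *deficit* of $a\in\mathbb R^n$ is $a_{\max}\mathbf 1-a$. Start from $u=\mathrm{cl}(a_{\max}\mathbf 1-a)$. While $u\ne0$, let $C$ be the zero set of $u$ and perform the *stage*

$$\tau=\min_{j\notin C}\frac{u_j}{\gamma_j^C},\qquad u\leftarrow\mathrm{cl}(u-\tau\gamma^C).$$

Define $T(a)$ as $a_{\max}$ minus the sum of the stage lengths $\tau$.

Each stage enlarges $C$, so there are fewer than $n$ stages. The function $T$ is piecewise linear and positively homogeneous.

**Theorem 1.** *Under Assumption 1, for all $x\in\mathbb R^n_{++}$,*

$$c\,e^{T(\log x)}\le\alpha(x)\le K\Big(1+\log\frac{x_{\max}}{x_{\min}}\Big)^{2n^2}e^{T(\log x)}.$$

*Proof.* *Step 1: closure costs a constant factor.* We claim that, for $u\ge0$,

$$\alpha(e^{-u})\le\alpha(e^{-\mathrm{cl}(u)})\le K\alpha(e^{-u}).\tag{4}$$

The first inequality is monotonicity. The solution of (1) from $e^{-u}$ stays below $\mathbf 1$, so $\dot x_i\ge-d_ix_i+A_{ih}x^h$ for each arc $(i,h)$. In particular $x(t)\ge ce^{-u}$ on $[0,n]$. Integrating the inequality over unit intervals shows inductively that $x(t)\ge c_re^{-u^{(r)}}$ for $t\in[r,n]$. Hence $x(n)\ge ce^{-\mathrm{cl}(u)}$, which proves (4).

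Now let $u$ be closed with zero set $C\ne\emptyset,V$. We omit the superscript $C$ on $W,\rho,\gamma$. We show that, for $0\le\tau\le\min_{j\notin C}u_j/\gamma_j$,

$$c\,\alpha(e^{-(u-\tau\gamma)})\le e^\tau\alpha(e^{-u})\le K(1+\tau)^{2n}\alpha(e^{-(u-\tau\gamma)}).\tag{5}$$

Write $l\sim j$ if $l$ and $j$ are in the same class. Choose Perron vectors on the classes, so that $0<v_j\le1$ and $\sum_{l\sim j}W_{jl}v_l=\rho_jv_j$.

*Step 2: a subsolution.* Let $d_*=\max_i d_i$. Put $\underline z=z^C$ on $C$, and

$$\underline z_j(s)=v_j\exp\big(-u_j+\gamma_js-d_*e^{s-\tau}\big),\qquad j\notin C.$$

For $i\in C$, cooperativity gives $g_i(\underline z)\ge g_i(z^C)=0$. For $j\notin C$ we have $\underline z_j\le e^{s-\tau}\le1$ on $[0,\tau]$. Since $u$ and $\gamma$ are constant on classes,

$$g_j(\underline z)\ge\underline z_j+\sum_{l\sim j}W_{jl}\underline z_l-d_j\underline z_j^{\,k-1}\ge(\gamma_j-d_*e^{s-\tau})\underline z_j=\underline z_j'.$$

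Also $\underline z(0)\le Ke^{-u}$ and $\underline z(\tau)\ge ce^{-(u-\tau\gamma)}$. The left inequality in (5) follows from (3).

*Step 3: a supersolution.* Let $U(s)=\mathrm{cl}(u-s\gamma)$ for $0\le s\le\tau$. Each $U_j$ is concave and piecewise linear, with $U_j(0)=u_j$ and $U_j(s)\le u_j-s\gamma_j$. Hence $U_j'\le-\gamma_j$ wherever the derivative exists.

Order the classes topologically, and choose integers $p_j\in[n,2n-1]$, constant on classes, such that $p_l\ge p_j+1$ whenever $W_{jl}>0$ and $l\not\sim j$. Let $\varepsilon=\varepsilon_0/(1+\tau)$, with a small constant $\varepsilon_0$. Put $\overline z=(1+\varepsilon)z^C$ on $C$, and

$$\overline z_j(s)=\varepsilon^{p_j}v_j\exp\big(-U_j(s)+\kappa\varepsilon(s-\tau)\big),\qquad j\notin C,$$

where the constant $\kappa>0$ is chosen below. The outside coordinates are at most $\varepsilon^2$. Thus, for $i\in C$,

$$g_i(\overline z)\le\big(1+\varepsilon-(1+\varepsilon)^{k-1}\big)z^C_i+K\varepsilon^2\le0.$$

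Let $j\notin C$. Every arc $(j,h)$ has a head outside $C$. The arcs with exactly one outside head, lying in the class of $j$, contribute $(1+\varepsilon)^{k-2}\rho_j\overline z_j$ in total. For any other arc, $\overline z^{\,h}$ contains $\varepsilon$ to a power at least $p_j+1$, and $U(h)\ge U_j$. Such an arc contributes at most $K\varepsilon\overline z_j$, with $K$ independent of $\kappa$. For $\kappa$ large enough,

$$g_j(\overline z)\le(\gamma_j+\kappa\varepsilon)\overline z_j\le\overline z_j'.$$

Finally, $\overline z(0)\ge c(1+\tau)^{-2n}e^{-u}$ and $\overline z(\tau)\le Ke^{-U(\tau)}$. Together with (3) and (4), this gives the right inequality in (5).

*Step 4.* Normalize $x_{\max}=1$ and apply (4) and (5) along the cascade. There are fewer than $n$ stages, each of length at most $\log(x_{\max}/x_{\min})$, and the cascade ends at $\alpha(\mathbf 1)=1$. ∎

**Corollary 1.** *We have $T(a)=\lim_{M\to\infty}\log\alpha(M^a)/\log M$. The function $T$ is continuous and nondecreasing, commutes with the addition of constants, and is unchanged when the deficit is replaced by its closure. If the deficit $u$ of $a$ is closed with zero set $C\ne V$, then*

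$$T(a)=T(a-s\mathbf 1_C+s\rho^C)\qquad\text{for }0\le s\le\min_{j\notin C}u_j/\gamma_j^C.\tag{6}$$

*Proof.* The limit follows from Theorem 1. The other statements follow by passing to this limit in Lemma 1, (4) and (5). ∎

**Remark 1.** For an irreducible tensor there are no stages, and (4) gives $c\,x_{\max}\le\alpha(x)\le x_{\max}$. In general a logarithmic factor cannot be avoided; see Example 4.

## IV. Influence of coalitions on signless and signed hypergraphs

In this section and the next, the hypergraph is simple and connected. For $S\ne\emptyset,V$ and $M\ge1$, set

$$\alpha_S(M)=\alpha(M\mathbf 1_S+\mathbf 1_{V\setminus S}),\qquad\theta(S)=T(\mathbf 1_S).$$

The set $\langle S\rangle_1$ is obtained from $S$ by repeatedly absorbing a hyperedge that has one node outside the current set. Define $\langle S\rangle_2$ in the same way, absorbing hyperedges that have one or two nodes outside.

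**Theorem 2.** *On a connected simple hypergraph, exactly one of the following holds.*

1. *$\langle S\rangle_1=V$. Then $cM\le\alpha_S(M)\le M$.*
2. *$\langle S\rangle_1\ne V=\langle S\rangle_2$. Then $0<\theta(S)<1$ and $cM^{\theta(S)}\le\alpha_S(M)\le K(1+\log M)^{2n^2}M^{\theta(S)}$.*
3. *$\langle S\rangle_2\ne V$. Then $1\le\alpha_S(M)\le K$.*

*Proof.* Case 1 follows from (4).

In case 2 the cascade from $\mathbf 1_S$ has at least one stage, so $\theta(S)<1$. Let the last stage start after total length $s$, with zero set $C\supset S$. Since $\gamma_j\ge1$ outside the zero set at every stage, we have $0<u_j\le1-s$ for $j\notin C$. As $C$ is closed and $\langle S\rangle_2=V$, some hyperedge has exactly two nodes $j,l$ outside $C$. Then $W^C_{jl}=W^C_{lj}>0$, so $\gamma_j^C>1$. The last stage is therefore shorter than $1-s$, and $\theta(S)>0$. The bounds follow from Theorem 1.

In case 3 let $C=\langle S\rangle_2$ and $\tau=\log M$. The function $y(s)=1/(2e^{\tau-s}-1)$ solves $y'=y+y^2$ and is at most $1$ on $[0,\tau]$. Put

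$$\overline z=2z^C+\varepsilon y\,\mathbf 1_{V\setminus C}.$$

Every arc with tail $j\notin C$ has at least two heads outside $C$. For a small constant $\varepsilon$ we obtain

$$g_j(\overline z)\le\varepsilon y+K\varepsilon^2y^2\le\overline z_j',\qquad g_i(\overline z)\le(2-2^{k-1})z_i^C+K\varepsilon\le0\quad(i\in C).$$

Thus $\overline z$ is a supersolution, and (3) gives $\alpha_S(M)\le KM\alpha(\overline z(0))\le K\alpha(\overline z(\tau))\le K$. ∎

For $k=3$, case 3 never occurs, and every single agent has fractional-power influence. For $k\ge4$, every coalition of fewer than $k-2$ agents has bounded influence.

Call $S$ *harmless* if, for all $x\in\mathbb R^n_{++}$,

$$c\min_{j\notin S}x_j\le\alpha(x)\le K\max_{j\notin S}x_j.$$

The members of a harmless coalition cannot drive the outcome to $0$ or to $\infty$ by their choice of initial states.

**Corollary 2.** *A set $S\ne\emptyset,V$ is harmless if and only if $\langle S\rangle_2\ne V$ and $\langle V\setminus S\rangle_1=V$.*

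*Proof.* By monotonicity and homogeneity, the upper bound holds exactly when $\alpha_S$ is bounded. The lower bound holds exactly when $\alpha_{V\setminus S}(M)/M$ is bounded away from zero. Apply Theorem 2. ∎

The second condition says that $S$ contains no nonempty *stopping set*, that is, no nonempty set that is met by no hyperedge in exactly one node. This is the condition for successful iterative decoding on the erasure channel [13].

**Corollary 3.** *Let $k\ge4$, and let every node lie in exactly $\Delta\ge3$ hyperedges. Suppose that, for some $\delta\in(0,1]$, every set $X$ with $|X|\le\delta n$ meets at least $(\Delta-\frac54)|X|$ hyperedges. Then every nonempty $S$ with $|S|\le\delta n/8$ is harmless.*

*Proof.* Suppose the process defining $\langle S\rangle_2$ exceeds $6|S|$ nodes, and let $X$ be the first set that does so. Then $|X|\le8|S|\le\delta n$, and $X$ contains at least $(|X|-|S|)/2$ hyperedges. Each of these accounts for at least four incidences. Hence $X$ meets at most

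$$\Delta|X|-\tfrac32(|X|-|S|)<(\Delta-\tfrac54)|X|$$

hyperedges, a contradiction. So $\langle S\rangle_2\ne V$.

A nonempty stopping set $X\subset S$ would meet at most $\Delta|X|/2<(\Delta-\frac54)|X|$ hyperedges, which is also impossible. ∎

**Remark 2.** For fixed $k$ and $\Delta$, random regular hypergraphs have this expansion with high probability, for some $\delta>0$ independent of $n$ [13, Ch. 8]. The protocol then tolerates a fixed fraction of corrupted initial states without discarding any value. The constants $c,K$ may depend on $n$, and all agents are assumed to follow (1).

**Remark 3.** Let $k$ be even, and let a signed hypergraph be structurally balanced with faction vector $\sigma$. The gauge transformation of [1] shows that the solution from $x$ with $\mathrm{diag}(\sigma)x\in\mathbb R^n_{++}$ converges to $\alpha(\mathrm{diag}(\sigma)x)\,\sigma$, where $\alpha$ belongs to $|A|$. The estimates above therefore also describe the magnitude of the bipartite consensus in that orthant.

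## V. Conserved quantities and closed formulas

On the triangle, the identity

$$\sum_{\{i,j,l\}=\{1,2,3\},\ j<l}(x_j+x_l)(x_jx_l-x_i^2)=0\tag{7}$$

shows that $\alpha(x)=\sqrt{(x_1x_2+x_2x_3+x_3x_1)/3}$. We now show that this example is exceptional.

**Theorem 3.** *On a connected simple hypergraph other than the triangle, every polynomial conserved by (1) is constant.*

*Proof.* Homogeneous components of a conserved polynomial are conserved. So suppose that $F\neq0$ is conserved and homogeneous of degree $N\ge1$. Let $m_i=\deg_{x_i}F$ and $m=\max_im_i\geq1$. Fix $i$ with $m_i=m$, and let $F_i$ be the coefficient of $x_i^m$ in $F$.

If $k\ge4$, the coefficient of $x_i^{m+k-2}$ in $\nabla F\cdot f$ is $-md_iF_i\ne0$, a contradiction.

Let $k=3$. By Lemma 1, $F=F(\mathbf 1)\alpha^N$ on the orthant. Hence $NT(a)=\max_\nu\nu^\top a$, where $\nu$ ranges over the exponent vectors of $F$. This holds for generic $a$ by Corollary 1, and for all $a$ by continuity. In particular,

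$$\nu(\langle S\rangle_1)\le NT(\mathbf 1_{\langle S\rangle_1})=NT(\mathbf 1_S)\le\sum_{j\in S}m_j.\tag{8}$$

*Step 1: two hyperedges share at most one node.* The link of $i$ is the graph with an edge $\{j,l\}$ of weight $w_e$ for each hyperedge $e=\{i,j,l\}$. Let $\Lambda$ be its adjacency matrix, and let $y$ denote the variables other than $x_i$. The coefficient of $x_i^{m+1}$ in $\nabla F\cdot f=0$ gives

$$\nabla F_i\cdot\Lambda y=md_iF_i.\tag{9}$$

Let $B$ range over the components of the link that contain an edge. Denote their spectral radii by $\lambda_B$ and their total weights by $d_B$, so that $\sum_Bd_B=d_i$. The unit Perron vector $v$ of $B$ gives

$$\lambda_B=2\sum_{\{j,l\}}\Lambda_{jl}v_jv_l\le\sum_{\{j,l\}}\Lambda_{jl}(v_j^2+v_l^2)\le d_B,$$

with equality only if $B$ is a single edge.

For $j\in B$ we have $B\subset\langle\{i,j\}\rangle_1$. By (8), the degree of $F_i$ in the variables of $B$ is at most $m_B=\min_{j\in B}m_j$.

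Diagonalize $\Lambda$ on each component. Monomials in the new coordinates are eigenfunctions of the operator in (9). Those occurring in $F_i$ have eigenvalue at most $\sum_Bm_B\lambda_B\le md_i$, and (9) forces equality. Therefore each $B$ is a pair, every neighbor $j$ of $i$ has $m_j=m$, and

$$F_i=R_i\prod_B\ell_B^{\,m},\qquad\ell_B=\sum_{j\in B}x_j,\tag{10}$$

where $R_i$ involves no neighbor of $i$. By connectivity these conclusions hold at every node. In particular, every hyperedge is a closed set.

*Step 2: there is only one hyperedge.* Suppose $e=\{1,2,3\}\ne V$ is a hyperedge. For $i\in e$, let $\mathcal B_i$ consist of the pairs $e'\setminus i$ with $i\in e'\ne e$. By (10), the polynomial $R_i\prod_{B\in\mathcal B_i}\ell_B^m$ is the coefficient of $x_i^mx_j^m$ in $F$ for both $j\in e\setminus i$. It is therefore one polynomial $P$, independent of $i\in e$.

If $B\in\mathcal B_j$ and $j\ne i$, then $B\notin\mathcal B_i$ by Step 1. Thus $\ell_B$ divides $R_i$, and $B$ contains no neighbor of $i$. All these pairs are consequently disjoint. They are classes of $W^e$, with $\rho^e=w_{B\cup i}z_i$ on $B\in\mathcal B_i$, where $z=z^e$.

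Let $\nu$ be the exponent of a monomial of $x_1^mx_2^mP$. Then $\nu(e)=2m$, and $\nu(B)\ge m$ for each of the pairs. Put $\mu_i=(d_i-w_e)z_i\ge0$. For small $s>0$, (8) and (6) give

$$2m\ge NT(\mathbf 1_e)=NT\big((1-s)\mathbf 1_e+s\rho^e\big)\ge2m(1-s)+sm\sum_{i\in e}\mu_i.$$

Hence $\sum_i\mu_i\le2$.

On the other hand, $g(z)=0$ reads $(\mu_i-1)z_i=w_e(z_jz_l-z_i^2)$ for $\{i,j,l\}=e$. Multiply by $z_j+z_l$, sum, and use (7). With $q=z_1z_2+z_2z_3+z_3z_1$, this yields

$$\sum_i\mu_iz_i(z_j+z_l)=2q.$$

Since $z_i(z_j+z_l)<q$, we get $\sum_i\mu_i>2$, a contradiction. ∎

A function $\beta$ on $\mathbb R^n_{++}$ is *algebraic of degree at most $D$* if $P(x,\beta(x))\equiv0$ for some nonzero real polynomial $P$ of total degree at most $D$. The next proof transfers a conserved quantity to a limiting system, an idea that goes back to Ziglin [14]. It uses two lemmas from the Appendix.

**Theorem 4.** *Consider a connected simple hypergraph other than the triangle. The function $\alpha$ is not algebraic in either of the following cases:*

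1. *$k\ge5$, with arbitrary positive weights;*
2. *$k\in\{3,4\}$, with weights that are algebraically independent over $\mathbb Q$. This covers almost all weights.*

*Proof of case 1.* Suppose that $\alpha$ is algebraic, and let $r=k-2\ge3$.

*Step 1: an influential set of $r$ nodes.* Let $I$ be maximal among the sets with $|e\cap I|\le r$ for all hyperedges $e$, and let $J=V\setminus I$. Then $I$ is closed and $\theta(I)<1$. By maximality, each node of $J$ lies in a hyperedge with exactly $r$ nodes in $I$.

Move from $\mathbf 1_I$ to $\mathbf 1_I+\frac14\mathbf 1_J$ by raising the classes of $W^I$ one at a time. Along this path $T$ increases from $\theta(I)$ to $\frac14+\frac34\theta(I)$. Let $a$ be the last point at which $T=\theta(I)$, and let $B$ be the class raised next. Then $T(a+t\mathbf 1_B)>T(a)$ for all $t>0$. Choose $l\in B$ and a hyperedge $e\ni l$ with $|e\cap I|=r$, and put $S=e\cap I$.

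For $0<t\le1$, let $u^t$ be the deficit of $a+t\mathbf 1_S$. It equals $0$ on $S$ and $t$ on $I\setminus S$. On $J$ it lies in $[t+\frac34,t+1]$ and is constant on the classes of $W^I$. We claim that

$$u^t(h)-u^t_i\ \begin{cases}=0&\text{if the heads of }(i,h)\text{ include all of }S,\\ \ge t&\text{otherwise.}\end{cases}\tag{11}$$

Indeed, an arc with at least two heads in $J$ has $u^t(h)\ge2t+\frac32$. Any other arc has its tail and exactly one head in $J$, both in the same class. For it, the difference equals $t\,|h\cap(I\setminus S)|$.

Thus $u^t$ is closed with zero set $S$. We have $\rho^S=0$ on $I$ and $\rho^S_l>0$. For small $t$, (6) applies with $s=t$ and gives

$$T(a+t\mathbf 1_S)=T(a+t\rho^S)\ge T(a+t\rho_l^S\mathbf 1_{\{l\}})\ge T(a+t\rho^S_l\mathbf 1_B)>T(a).$$

The second inequality holds because closing the deficit makes it constant on $B$. By continuity, there are $0<t_1<t_2\le1$ with $T(a+t_1\mathbf 1_S)<T(a+t_2\mathbf 1_S)$.

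*Step 2: a limiting system.* Let $M_p=2^{p/(t_2-t_1)}$ for $p\in\mathbb N$. Passing from $M_p^{a+t_1\mathbf 1_S}$ to $M_p^{a+t_2\mathbf 1_S}$ takes $p$ doublings of the coordinates in $S$. By Corollary 1, $\log\alpha$ increases by at least $\eta p$ for some $\eta>0$ and all large $p$. One of the doublings therefore multiplies $\alpha$ by at least $e^\eta$.

Hence there is $t\in[t_1,t_2]$, depending on $p$, such that with $\xi=M_p^{-u^t}$ the function

$$\beta_p(X)=\alpha(\xi_1X_1,\dots,\xi_nX_n)/\alpha(\xi)$$

satisfies $\beta_p(\mathbf 1+\mathbf 1_S)\ge e^\eta$. This function is conserved by

$$\dot X_i=\sum_hA_{ih}M_p^{\,u^t_i-u^t(h)}X^h-d_iM_p^{-ru^t_i}X_i^{r+1}.$$

By (11), these systems converge to

$$\dot X_i=-d_iX_i^{r+1}\quad(i\in S),\qquad\dot Y=X^S\Lambda Y,\tag{12}$$

where $Y=X_{V\setminus S}$ and $\Lambda_{jj'}=w_{S\cup\{j,j'\}}$, taken to be zero for non-hyperedges. Lemma 3 gives a semialgebraic, nondecreasing, homogeneous function $\beta$ that is conserved by (12) and satisfies $\beta(\mathbf 1+\mathbf 1_S)>\beta(\mathbf 1)$.

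*Step 3: an abelian integral.* The positive solutions of (12) are

$$X_i(t)=\big(rd_i(t+b_i)\big)^{-1/r},\qquad Y(t)=e^{\phi_b(t)\tilde\Lambda}Y(0),\qquad\phi_b(t)=\int_0^t\prod_{i\in S}(s+b_i)^{-1/r}ds,$$

where $b\in\mathbb R^S_{++}$ and $\tilde\Lambda$ is a constant multiple of $\Lambda$. Define $G(b)$ by $\phi_b(t)=\log(t/G(b))+o(1)$ as $t\to\infty$. Then $G$ is homogeneous of degree one and $G(\mathbf 1)=1$. (The function $\log G$ is a Dirichlet average of the logarithm in Carlson's sense [15].)

Let $\psi(b)$ be the value of $\beta$ on the solution with parameter $b$ and $Y(0)=\mathbf 1$. It is continuous, semialgebraic, nonincreasing and nonconstant.

Compare the solutions with parameters $b$ and $G(b)\mathbf 1$ at times $t$ and $t'$ for which the two integrals $\phi$ agree. Their $Y$-components coincide. As $t\to\infty$ we have $t'/t\to1$, so the ratios of their remaining components tend to $1$. Monotonicity and homogeneity of $\beta$ now give $\psi(b)=\psi(G(b)\mathbf 1)$.

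A suitable superlevel set of $\psi$ therefore equals $\{G<G_0\}$ with $0<G_0<\infty$. This set is semialgebraic, and by homogeneity so is $G$.

Take $b=(q^r,1,\dots,1)$ with $q>1$. The substitution $v^r=(s+q^r)/(s+1)$ yields

$$\log G(b)=\int_1^q\frac{r\,v^{r-2}(v-1)}{v^r-1}\,dv.$$

At $\omega=e^{2\pi\mathrm i/r}$ the integrand has residue $1-\omega^{-1}$, which is not real because $r\ge3$. Analytic continuation around $\omega$ multiplies $G$ by a number of modulus different from $1$. So $G$ has infinitely many branches and is not algebraic, a contradiction. ∎

*Proof of case 2.* Suppose that $\alpha$ is algebraic of degree at most $D$. By Lemma 4, the same holds for every choice of positive weights.

Choose a sub-hypergraph $H'$, with node set $V'$, consisting of one hyperedge if $k=4$ and of two intersecting hyperedges if $k=3$. Give its hyperedges weight $1$ and all others weight $1/p$. As $p\to\infty$, Lemma 3 gives a semialgebraic limit $\beta$ of the consensus values. It is conserved by the dynamics of $H'$ with the other nodes frozen. Writing $\alpha'$ for the consensus value of $H'$, we obtain

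$$\beta(x',\mathbf 1)=\beta(\alpha'(x')\mathbf 1,\mathbf 1),\qquad x'\in\mathbb R^{V'}_{++}.$$

On a simple hypergraph, the arithmetic–geometric mean inequality gives $\sum_if_i\le0$. Hence the consensus value never exceeds the arithmetic mean, and neither does $\beta$. It follows that $\beta(\lambda\mathbf 1,\mathbf 1)<1$ if and only if $\lambda<1$.

The set $\{\alpha'<1\}$ is therefore semialgebraic, and by homogeneity so is $\alpha'$. Examples 2 and 3 below show that this is false. ∎

## VI. Examples

All weights in this section equal one, and all values are computed exactly.

**Example 1 (order statistics).** On the complete $k$-uniform hypergraph with $n\ge k$, each node has degree $d=\binom{n-1}{k-1}$. The proper closed sets are those with at most $k-2$ nodes, and $z^C=d^{-1/(k-2)}\mathbf 1_C$. We have $\rho^C=0$ if $|C|<k-2$, and $\rho^C_j=(n-k+1)/d$ for $j\notin C$ if $|C|=k-2$. Closure does not change the $k-1$ smallest deficits. Writing $x_{(j)}$ for the $j$-th largest coordinate, we find

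$$e^{T(\log x)}=x_{(k-2)}^{\,\theta}\,x_{(k-1)}^{\,1-\theta},\qquad\theta=\frac{n-k+1}{n-k+1+d}.$$

Up to the factors in Theorem 1, the protocol computes a geometric interpolation of two consecutive order statistics.

**Example 2 (one hyperedge on four nodes).** The states $(x,y,y,y)$ obey $\dot x=y^3-x^3$ and $\dot y=y^2(x-y)$. Differentiation shows that $\log y-y/(x+y)$ is conserved. Therefore

$$\alpha(x,1,1,1)=\exp\frac{x-1}{2(x+1)}.$$

This function is transcendental. A single agent changes the outcome by a factor of at most $\sqrt e$ in either direction.

**Example 3 (irrational exponents).** For the hyperedges $\{1,2,3\},\{1,2,4\}$ and $C=\{1\}$, we have $z^C_1=\frac12$. There is one class, with $\rho=1/\sqrt2$. Hence

$$\theta(\{1\})=\frac{\rho}{1+\rho}=\sqrt2-1.$$

For the hyperedges $\{1,2,3\},\{1,4,5\}$ and $C=\{1,2,3\}$, the equilibrium satisfies $z_2=z_3=1+z_1$ and $z_1^2-3z_1-1=0$. The only class is $\{4,5\}$, with $\rho=z_1$. Hence

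$$\theta(\{1,2,3\})=\frac{1+\sqrt{13}}{6}.$$

A positive semialgebraic function of one variable has a rational growth exponent [16]. So neither consensus value is algebraic.

**Example 4 (a logarithm is needed).** The directed system

$$\dot x_1=x_2^2-x_1^2,\qquad\dot x_2=x_1x_3-x_2^2,\qquad\dot x_3=x_2^2-x_3^2$$

satisfies Assumption 1. The matrix $W^{\{1\}}$ is nilpotent, so $T(1,0,0)=0$. Starting from $(M,1,1)$, we have $x_1\ge M/(1+Mt)$ and $x_3\ge1$. For large $M$, the function $\frac12\log(1+Mt)$ is then a subsolution for $x_2$ on $[0,M^{-1/2}]$. Thus $x_2$ reaches $\frac14\log M$. Since $\langle\{2\}\rangle_1=V$, (4) gives $\alpha(M,1,1)\ge c\log M$.

## VII. Conclusions

Under weak irreducibility, the consensus value of higher-order Laplacian dynamics is determined, up to logarithmic factors, by a finite cascade on the closed sets of the hypergraph. On connected simple hypergraphs, two percolation processes separate linear, fractional-power and bounded influence. The last kind has no analogue in linear consensus on a connected graph. Among these hypergraphs, only the triangle conserves a nonconstant polynomial.

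Two questions remain open. For $k=3,4$, Theorem 4 does not exclude exceptional weights with an algebraic consensus value, although one irrational $\theta(S)$ rules this out for any given weights. It would also be useful to know when the constants in Corollary 3 can be chosen independently of $n$.

## Appendix: Algebraic conserved quantities

We use the following standard facts [16]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Semialgebraic functions are algebraic. Conversely, by cylindrical decomposition, a continuous algebraic function on $\mathbb R^n_{++}$ is semialgebraic.

**Lemma 3.** *Let $\beta_p$ be nondecreasing functions on $\mathbb R^n_{++}$ that are homogeneous of degree one and algebraic of degree at most $D$, with $\beta_p(\mathbf 1)=1$. Suppose that $\beta_p$ is conserved by a polynomial vector field $f^{(p)}$ of bounded degree, and that $f^{(p)}\to f^{(\infty)}$ coefficientwise. Then a subsequence converges locally uniformly to a nondecreasing, homogeneous, semialgebraic function. This limit is constant along trajectories of $f^{(\infty)}$ in $\mathbb R^n_{++}$.*

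*Proof.* Monotonicity and homogeneity give

$$|\log\beta_p(x)-\log\beta_p(y)|\le\|\log x-\log y\|_\infty,$$

so the Arzelà–Ascoli theorem applies. Normalize the polynomial relations to have coefficient norm one. Along a further subsequence they converge to a nonzero relation for the limit. Conservation passes to the limit by continuous dependence of solutions on the vector field. ∎

**Lemma 4.** *Fix a connected simple hypergraph. If $\alpha$ is algebraic of degree at most $D$ for one algebraically independent choice of positive weights, then it is so for all positive weights.*

*Proof.* Write $x=\bar x(\mathbf 1+\xi)$ with $\mathbf 1^\top\xi=0$. After a change of time, (1) becomes

$$(\log\bar x)'=\varphi(\xi),\qquad\xi'=\Phi(\xi),$$

where $\varphi=\frac1n\mathbf 1^\top f(\mathbf 1+\xi)$ and $\Phi=f(\mathbf 1+\xi)-\varphi\,(\mathbf 1+\xi)$. We have $\varphi=O(|\xi|^2)$ and $\Phi=-Q\xi+O(|\xi|^2)$. Here $Q$ is the Laplacian matrix of the connected graph with edge weights $\sum_{e\ni i,j}w_e$, so it is positive definite on $\mathbf 1^\perp$.

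It follows that

$$\chi(\xi):=\alpha(\mathbf 1+\xi)=\exp\int_0^\infty\varphi(\xi(s))\,ds,$$

and the integral converges uniformly for small complex $\xi$. Thus $\alpha$ is analytic near the consensus ray. Since it is conserved, it is analytic on $\mathbb R^n_{++}$.

The identity $\nabla\chi\cdot\Phi+\varphi\chi=0$ determines the homogeneous terms $\chi_m$ of $\chi$ recursively. Indeed, the operator $\chi_m\mapsto\nabla\chi_m\cdot Q\xi$ has positive eigenvalues for $m\ge1$. Every Taylor coefficient of $\alpha$ at $\mathbf 1$ therefore belongs to $\mathbb Q(w)$ and has no pole at positive weights.

Being algebraic of degree at most $D$ means that the Taylor series of finitely many monomials in $(x,\alpha)$ are linearly dependent. Equivalently, a family of minors in $\mathbb Q(w)$ vanishes. If these minors vanish at an algebraically independent point, they vanish identically. ∎
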